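\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newcommand{\WSS}{\mathit{WSS}}
\newcommand{\TSS}{\mathit{TSS}}
\newcommand{\CI}{\mathit{CI}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{\bf A Short Proof that the Unimodal Cluster Index Test Detects a Well-Separated Gaussian Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The UNPCI test of Helgeson and Bair judges a clustering by comparing its cluster index with the indices of samples simulated from unimodal kernel density estimates. Their high-dimensional consistency theorem concerns a fixed number $n\ge3$ of observations from two Gaussian components whose squared separation dominates the total noise variance. It says that the Monte Carlo p-value tends to zero as the number of features grows. The original proof uses fourth moments, the geometric representation of high-dimensional data, and the consistency proof for SigClust. We replace these with one elementary inequality. Given any data set with $n\ge3$ and no constant feature, the expected p-value is at most $8n$ times the cube root of the observed cluster index. The theorem follows in a few lines, with an explicit rate and for every reference covariance matrix with positive diagonal.
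\end{abstract}

\noindent{\it Keywords:} Cluster Index; Consistency; Critical Bandwidth; High-Dimension, Low-Sample Size Data; K-Means; Unimodality

\section{Introduction}

A clustering algorithm asked for two groups will return two groups, whether or not the population contains them. One way to judge its output is to simulate data that have no subgroups and to record how often they split as tightly as the real data. The SigClust test of \citet{liu2008} simulates from a Gaussian distribution. The unimodal non-parametric cluster index (UNPCI) test of \citet{helgeson2016} builds its reference distribution from a unimodal kernel density estimate (KDE) of each feature.

A basic requirement of such a test is that it should find subgroups that are far apart. For high-dimension, low-sample size (HDLSS) data this is Theorem 5 of \citet{helgeson2016}, their main result on the behavior of the test. The sample consists of a fixed number $n\ge3$ of observations from two Gaussian components. The means differ by a nonzero constant in each of the $p$ features, and the total noise variance is $O(p^\beta)$ with $\beta<1$. The conclusion is that the p-value tends to zero in probability. The original proof works by showing that the rows of a reference sample approach the vertices of a regular simplex.

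In this paper we prove the theorem without any limit theory for the reference sample. A KDE of $n$ standardized points cannot be unimodal unless its bandwidth is at least of order $1/n$. Every reference sample therefore contains enough Gaussian noise to keep its first three rows apart. Two of these three rows must share a cluster, so the reference cluster index is rarely small. This reasoning is the same in every dimension. The only probability inequalities that we need are those of Markov and Jensen.

Section \ref{sec:methods} describes the test, states the results, and compares the argument with earlier ones. Section \ref{sec:discussion} discusses its scope. Complete proofs are in the Appendix.

\section{Methods}\label{sec:methods}

\subsection{The UNPCI Test}\label{sec:test}

Let $A$ be a matrix with rows $A_1,\dots,A_n$, and let $\cC$ be a partition of the rows into at most two clusters. Write $\bar A_C$ for the mean of cluster $C$ and $\bar A$ for the mean of all rows. The within-cluster and total sums of squares are
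\[
\WSS(A,\cC)=\sum_{C\in\cC}\sum_{i\in C}\|A_i-\bar A_C\|^2,
\qquad
\TSS(A)=\sum_{i=1}^n\|A_i-\bar A\|^2 .
\]
The cluster index is $\CI(A,\cC)=\WSS(A,\cC)/\TSS(A)$. It lies in $[0,1]$, because a mean minimizes the sum of squared distances. A \emph{two-means partition} is one that minimizes $\WSS$. From $\|u-v\|^2\le2\|u\|^2+2\|v\|^2$ we have
\begin{equation}\label{pair}
\|A_i-A_k\|^2\le 2\,\WSS(A,\cC)\quad\text{if $i$ and $k$ share a cluster.}
\end{equation}
Taking a single cluster gives $\|A_i-A_k\|^2\le2\,\TSS(A)$ for all $i$ and $k$.

The data form an $n\times p$ matrix $X$ with no constant column. Let $X^s$ be the result of standardizing each column to have mean zero and sample variance one, with either divisor $n$ or $n-1$. We call a density unimodal if it is nondecreasing up to some point and nonincreasing after it. The test has four steps.

\begin{enumerate}
\item Choose a partition $\hat\cC$ of the data and put $\CI_{data}=\CI(X,\hat\cC)$.

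\item For each feature $j$, choose a bandwidth $h_j>0$ for which
\[
\hat f_j(x)=\frac{1}{nh_j}\sum_{i=1}^n\phi\!\left(\frac{x-X^s_{ij}}{h_j}\right)
\]
is unimodal, where $\phi$ is the standard normal density. The usual choice is the smallest such value, the critical bandwidth of \citet{silverman1981}.

\item Choose a covariance matrix $\Sigma=R^TR$ with positive diagonal, where $R$ is a $p\times p$ matrix that may depend on $X$. A reference sample is $X^0=UR$, where
\[
U_{ij}=\frac{X^s_{I_{ij},j}+h_j\epsilon_{ij}}{\sqrt{1+h_j^2}} .
\]
The indices $I_{ij}$ are uniform on $\{1,\dots,n\}$ and the $\epsilon_{ij}$ are standard normal. All are independent of one another and of $X$.

\item Generate $B\ge1$ reference samples, split each into two clusters by any method, and call their cluster indices $\CI_1,\dots,\CI_B$. The p-value is
\[
\hat P=\frac1B\sum_{b=1}^B\mathbf 1\{\CI_b\le \CI_{data}\}.
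\]
\end{enumerate}

\citet{helgeson2016} call $\hat P$ the permutation p-value. We have read three of their displayed formulas as their text and proof require: the norms in the cluster index are squared, each entry of $U$ has its own noise variable, and the p-value counts the lower tail. Counting ties, as we do, can only increase it.

\subsection{Theoretical Properties}

We begin with the inequality that carries the proof. It assumes no model for the data and does not involve $p$.

\medskip
\noindent\textit{Theorem 1}. Let $n\ge3$ and let $X$ have no constant column. For the test of Section \ref{sec:test} and every $t\ge0$,
\[
\Pr(\CI_b\le t\mid X)\le 8n\,t^{1/3}.
\]
In particular, $\E(\hat P\mid X)\le 8n\,\CI_{data}^{1/3}$.
\medskip

Consistency now requires only that the observed index be small, as it is when the distance between the components dominates the noise.

\medskip
\noindent\textit{Theorem 2}. Let $X$ have independent rows, $n_1\ge1$ of them from $N(\boldsymbol 0,\boldsymbol D)$ and $n_2\ge1$ of them from $N(\boldsymbol\mu,\boldsymbol D)$. Here $n=n_1+n_2\ge3$, $\boldsymbol\mu=(a,\dots,a)^T$ with $a\ne0$, and $\boldsymbol D$ has diagonal entries $\lambda_1,\dots,\lambda_p$. Let $\hat\cC$ be a two-means partition of $X$. Then
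\begin{equation}\label{rate}
\E\hat P\le 16\,n^{4/3}\left(\frac{\sum_{j=1}^p\lambda_j}{a^2p}\right)^{1/3}.
\end{equation}
If $n$ and $a$ are fixed and $\sum_j\lambda_j=O(p^\beta)$ with $0\le\beta<1$, then $\E\hat P=O(p^{-(1-\beta)/3})$, and $\hat P\to0$ in probability as $p\to\infty$.
\medskip

Theorem 5 of \citet{helgeson2016} is the convergence statement in the special case where $\boldsymbol D$ is known and diagonal and
\[
\Sigma=\mathrm{diag}\{\lambda_j+\eta(1-\eta)a^2\},
\]
with $\eta\in(0,1)$ the mixing proportion. That theorem also assumes uniform upper bounds on these variances and on the bandwidths. Neither bound is needed here. Moreover, $\Sigma$ may be the diagonal matrix of sample variances, the sample covariance matrix, or the graphical lasso estimate that the test uses in practice.

The original proof analyzes the clustering of $X$, while the recommended algorithm takes its labels from $X^s$. For completeness we cover that version too.

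\medskip
\noindent\textit{Theorem 3}. In Theorem 2, let $\hat\cC$ instead be a two-means partition of $X^s$, and let $\CI_{data}$ be either $\CI(X,\hat\cC)$ or $\CI(X^s,\hat\cC)$. Then the same conclusions hold, with $26$ in place of $16$ in \eqref{rate}.

\subsection{Existing Consistency Results}

The closest earlier results are Theorem 1 of \citet{liu2008} and its adaptation by \citet{helgeson2016}. We keep their plan of showing that the observed index is small and that the reference index is not. For the second part, Helgeson and Bair compute and bound the fourth moments of the rescaled KDEs. They then check the moment, variance and mixing conditions of \citet{hall2005}, whose geometric representation makes all distances between reference rows asymptotically equal. They refer to Liu et al.\ both for the passage from distances to the cluster index and for the behavior of the observed index.

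Sections A1 and A2 replace that whole argument. They also apply to a Gaussian reference distribution such as that of SigClust: when $U$ has standard normal entries, the bandwidth step is simply omitted. Since we never ask distances to concentrate, we need no mixing condition. Thus we can allow even the full covariance matrix $\boldsymbol D+\eta(1-\eta)\boldsymbol\mu\boldsymbol\mu^T$ of the mixture, under which the features are strongly correlated.

Related tests have been studied in other settings. \citet{lu2015} give an HDLSS consistency theorem for partially labeled data, again with known $\boldsymbol D$ and bounded variances. \citet{kimes2017} treat hierarchical clustering of spherical Gaussian components as $n$ and $p$ both grow. \citet{chakravarti2019} show that SigClust can be inconsistent when $p$ is fixed and $n$ grows. A later version of the UNPCI method \citep{helgeson2021} uses a Gaussian copula; our statements concern the 2016 version.

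The devices in our proof are standard. Conditioning on everything except a Gaussian perturbation and then bounding its density is familiar from smoothed analysis \citep{spielman2004}, including that of k-means \citep{arthur2011}. Applying Markov's inequality to the total weight of the small coordinates is a common way to bound the lower tail of a norm. Our contribution is to see that unimodality supplies the perturbation, and that three rows then suffice.

\section{Discussion}\label{sec:discussion}

The reference index stays away from zero in probability whatever the number of features. High dimension enters only through the observed index, by way of the ratio $\sum_j\lambda_j/(a^2p)$. This is why no asymptotic description of the reference sample is needed.

We have not optimized the constants or the exponent, and \eqref{rate} is not meant as a numerical approximation to the p-value. Like the original theorem, our results concern power and say nothing about type I error. They do not address the optional feature screening step, the optional normal approximation to $\hat P$, or a run of k-means that stops at a poor local minimum on the observed data. For independent reference features the geometric approach gives finer information than ours, since it identifies the limit of the reference index. Consistency of $\hat P$ does not require that limit.

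\bigskip
\begin{center}
{\large\bf APPENDIX}
\end{center}

\subsection*{A1. Proof of Theorem 1}

All probabilities and expectations here are conditional on $X$. Put $v_j=\Sigma_{jj}=\sum_l R_{lj}^2$ and $V=\sum_j v_j$. The entries of $U$ are independent, with mean zero and variance at most one. Hence
\begin{equation}\label{total}
\E\,\TSS(X^0)\le\sum_{i,j}\E (X^0_{ij})^2\le nV .
\end{equation}

\noindent\textit{The bandwidths are not small.} The density $\hat f_j$ is at least $\phi(0)/(nh_j)$ at each data point. By unimodality the same bound holds on the whole interval between the smallest and largest data points. This interval has length at least one, since the range of a sample is at least its standard deviation. As $\hat f_j$ integrates to one, $h_j\ge\phi(0)/n$, and so
\begin{equation}\label{band}
\frac{h_j^2}{1+h_j^2}\ge\frac{1}{1+2\pi n^2}\ge\frac1{4\pi n^2}.
\end{equation}

\noindent\textit{Near ties are rare.} Let $i\ne k$. Given the resampling indices, $X^0_{ij}-X^0_{kj}$ is normal, and by \eqref{band} its variance is
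\[
2\sum_l R_{lj}^2\,\frac{h_l^2}{1+h_l^2}\ \ge\ \frac{v_j}{2\pi n^2}.
\]
Its density is therefore at most $n/\sqrt{v_j}$. Fix $\delta>0$, and call feature $j$ \emph{crowded} if two of $X^0_{1j},X^0_{2j},X^0_{3j}$ differ by less than $\delta\sqrt{v_j}$. Each of the three pairs does so with probability at most $2n\delta$. If $S$ is the sum of $v_j$ over the crowded features, then
\begin{equation}\label{crowded}
\E S\le6n\delta V .
\end{equation}

\noindent\textit{Two of three rows share a cluster.} Whatever partition $\cC$ is chosen for $X^0$, two distinct rows $i,k\in\{1,2,3\}$ lie in the same cluster. Summing over the features that are not crowded and using \eqref{pair}, we get
\[
\delta^2(V-S)\le\|X^0_i-X^0_k\|^2\le2\,\WSS(X^0,\cC).
\]
Thus $\CI_b\le t$ implies $S+2t\delta^{-2}\,\TSS(X^0)\ge V$. By Markov's inequality, \eqref{total} and \eqref{crowded},
\[
\Pr(\CI_b\le t)\le6n\delta+2nt\delta^{-2}.
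\]
For $t>0$ take $\delta=t^{1/3}$, and for $t=0$ let $\delta\to0$. The bound on $\E(\hat P\mid X)$ follows by setting $t=\CI_{data}$ and averaging over $b$. \hfill$\square$

\subsection*{A2. Proof of Theorem 2}

Let $\cG$ be the partition into the two true components. Let $Z_i$ be row $X_i$ minus the mean of its component, and put $Q=\sum_i\|Z_i\|^2$, so that $\E Q=n\sum_j\lambda_j$. Since sample means minimize sums of squares,
\begin{equation}\label{within}
\WSS(X,\hat\cC)\le \WSS(X,\cG)\le Q .
\end{equation}
If rows $i$ and $k$ come from different components, then
\begin{equation}\label{gap}
\|\boldsymbol\mu\|^2\le2\|X_i-X_k\|^2+2\|Z_i-Z_k\|^2\le2\|X_i-X_k\|^2+4Q .
\end{equation}
Hence $\|\boldsymbol\mu\|^2\le4\,\TSS(X)+4Q$. Multiplying by $\CI(X,\cC)$, which is at most one, gives
\begin{equation}\label{index}
\|\boldsymbol\mu\|^2\,\CI(X,\cC)\le8Q\quad\text{whenever }\WSS(X,\cC)\le Q .
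\end{equation}
By \eqref{within} this applies to $\hat\cC$. Almost surely $X$ has no constant column, so Theorem 1 and Jensen's inequality give
\[
\E\hat P\le8n\,(\E\,\CI_{data})^{1/3}\le8n\left(\frac{8n\sum_j\lambda_j}{a^2p}\right)^{1/3}.
\]
This is \eqref{rate}. Convergence in probability follows from Markov's inequality. \hfill$\square$

\subsection*{A3. Proof of Theorem 3}

We keep the notation of A2. It is enough to show that
\begin{equation}\label{scaled}
\|\boldsymbol\mu\|^2\,\CI_{data}\le32Q ,
\end{equation}
because the last step of A2 then gives the constant $8\cdot32^{1/3}<26$.

After centering, column $j$ of $X$ is $m+z_j$. Here $m\ne0$ is the centered version of the vector whose entries are $0$ on the first component and $a$ on the second, and $\sum_j\|z_j\|^2\le Q$. Rescale each centered column to have length $\|m\|$, and call the resulting matrix $Y$. It is a scalar multiple of $X^s$, so it has the same cluster indices and two-means partitions.

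The rescaling moves column $j$ a distance $\bigl|\|m+z_j\|-\|m\|\bigr|\le\|z_j\|$, which leaves it within $2\|z_j\|$ of $m$. The rows of $Y$ therefore have two component centers that differ by $\boldsymbol\mu$, and their squared deviations from these centers sum to at most $4Q$. Inequalities \eqref{within}--\eqref{index} use only this deterministic structure, so they hold for $Y$ with $4Q$ in place of $Q$. This proves \eqref{scaled} when $\CI_{data}=\CI(X^s,\hat\cC)$.

Now let $\CI_{data}=\CI(X,\hat\cC)$. If $\hat\cC=\cG$, then \eqref{scaled} follows from \eqref{index} for $X$. Otherwise some cluster of $\hat\cC$ contains rows from both components. Applying \eqref{gap}, \eqref{pair} and \eqref{within} to $Y$ gives
\[
\|\boldsymbol\mu\|^2\le4\,\WSS(Y,\hat\cC)+16Q\le32Q ,
\]
and \eqref{scaled} holds because $\CI_{data}\le1$. \hfill$\square$

\end{document}
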